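# The exact price of an unknown constant *k* for *k*-strict pseudo-contractive mappings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $T:H\to H$ be a $k$-strict pseudo-contractive mapping on a real Hilbert space, whose fixed point set is nonempty and lies at distance $D$ from the starting point. When $k$ is known and $H$ is infinite-dimensional, reaching $\|x-Tx\|\le\varepsilon$ takes exactly $\lceil R\rceil$ evaluations of $T$ in the worst case for deterministic algorithms, where $R=2D/((1-k)\varepsilon)$. We determine, up to an additive constant, the number needed when neither $k$ nor $D$ is known. In infinite dimensions, a deterministic algorithm can guarantee $R+\ell(\lfloor\log_2\frac{1-k}{2}\rfloor)+O(1)$ evaluations for all $k<1$ if and only if $\sum_{j\in\mathbb Z}2^{-\ell(j)}<\infty$. The price is therefore additive, independent of $\varepsilon$, and asymptotic to $\log_2\log_2\frac1{1-k}$ as $k\to1$. The algorithm attaining the bound converges strongly to the nearest fixed point. We also prove that, in infinite dimensions, an iteration whose coefficients are all prescribed in advance can have residual $O(r_n)$ for every strict pseudo-contraction with a fixed point if and only if $nr_n\to\infty$.

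*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J26, 68Q25.

*Key words and phrases.* $k$-strict pseudo-contractive mapping, parameter-free algorithm, Halpern iteration, oracle complexity, strong convergence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space. Given $k\in(-\infty,1)$, a mapping $T:H\to H$ is *$k$-strict pseudo-contractive* [5] when

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in H).$$

With $U=I-T$ and $\alpha=(1-k)/2$, this says that $U$ is $\alpha$-inverse strongly monotone:

$$\langle Ux-Uy,x-y\rangle\ge\alpha\|Ux-Uy\|^2. \tag{1.1}$$

Equivalently, $kI+(1-k)T$ is nonexpansive. Once $k$ is known, the fixed point problem for $T$ is thus a problem about a nonexpansive mapping. What distinguishes the larger class is that $k$ may not be known.

In 2007, Marino and Xu [17] proved weak convergence of Mann's algorithm

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$$

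for $0\le k<\alpha_n<1$ and $\sum(\alpha_n-k)(1-\alpha_n)=\infty$. They also gave a hybrid algorithm converging strongly to the fixed point nearest to $x_0$.

To speed up these methods, Baiya and Ungchittrakool [2] applied to strict pseudo-contractions the modified inertial Mann's algorithm of Dong et al. [9]:

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ d_{n+1}=\frac1\lambda(Tw_n-w_n)+\beta_nd_n,\\ x_{n+1}=w_n+(1-\mu\gamma_n)\lambda d_{n+1}.\end{cases} \tag{1.2}$$

They also introduced an inertial hybrid algorithm. Both methods use $k$. The first assumes $k<\mu\gamma_n$, and $k$ appears in the half-spaces of the second.

For known $k$, the best possible speed has been determined. A *deterministic algorithm* evaluates $T$ at points $z_1,z_2,\dots$, each determined by $x_0$ and the previous answers. For $Fix(T)\ne\emptyset$, put

$$D=\operatorname{dist}(x_0,Fix(T)),\qquad R=\frac{2D}{(1-k)\varepsilon},\qquad N(T,\varepsilon)=\inf\{n:\|z_n-Tz_n\|\le\varepsilon\}.$$

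By results of Lieder [15] and Kim [13], Halpern's iteration [11]

$$x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}\big(kx_n+(1-k)Tx_n\big) \tag{1.3}$$

satisfies $N(T,\varepsilon)\le\lceil R\rceil$ whenever $D>0$. Park and Ryu [18] proved that no deterministic algorithm does better in sufficiently high dimension.

In 2020, Diakonikolas [8] removed the need to know $k$ by combining Halpern's iteration with backtracking. With $L=1/\alpha$ and an initial guess $L_0$, her bound on the number of evaluations is

$$\frac{\max\{2L,L_0\}D}{\varepsilon}+\max\Big\{0,\log_2\frac{2L}{L_0}\Big\}. \tag{1.4}$$

This is the closest earlier result that we know. Its bound is at least $2R$, and is much larger when $L_0\gg L$. Other forms of adaptivity appear in He et al. [12], who adapt the anchoring weights for nonexpansive mappings, and in Tran-Dinh et al. [19], who treat an unknown contraction factor.

These results lead us to ask how much must really be paid for not knowing $k$. Put $j_k=\lfloor\log_2\alpha\rfloor$. For every $\ell:\mathbb Z\to[0,\infty)$ with $\sum_j2^{-\ell(j)}\le1$, we construct in Section 3 a strongly convergent algorithm that uses none of $k$, $D$, $\varepsilon$ and satisfies

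$$N(T,\varepsilon)\le R+\ell(j_k)+14. \tag{1.5}$$

For example, take $\ell(j)=2\log_2(|j|+3)$. If $k$ happens to be $1-10^{-6}$, at most $R+24$ evaluations are needed, however small $\varepsilon$ is.

Section 4 shows that, in infinite dimensions, summability of $2^{-\ell(j)}$ is necessary for every deterministic algorithm. Section 5 treats iterations with prescribed coefficients, such as (1.2). In infinite dimensions, none of them has residual $O(1/n)$ for all strict pseudo-contractions with a fixed point.

Several ingredients are borrowed. The quantity $E$ of Section 2 is the usual potential for Halpern's iteration [8, 12, 18]. Steps based on observed difference quotients occur in [16], and bisection over the logarithm of a step size occurs in [6]. Our initial search uses the code of Gilbert and Moore [10]. The link between unbounded searching and Kraft's inequality is due to Bentley and Yao [3].

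The new point in the upper bound is that no lasting safety margin on the step is required. When a step proves too long, either the resulting decrease in the estimate of $\alpha$ compensates for the error, or one evaluation at the midpoint recovers the loss. The lower bound hides the shift example of [18] behind a search problem, so that the two costs add.

## 2. PRELIMINARIES

We use the following notation.

1. $U$, $\alpha$, $D$, $R$ and $j_k$ are as above, and $q=P_{Fix(T)}x_0$.
2. $\rho(x,y)=\langle Ux-Uy,x-y\rangle/\|Ux-Uy\|^2$, with $\rho(x,y)=+\infty$ if $Ux=Uy$. By (1.1), $\rho(x,y)\ge\alpha$.
3. For $\tau\ge0$ and $h>0$,
$$E(x,\tau)=\langle Ux,x_0-x\rangle-\tau\|Ux\|^2,\qquad G(x,\tau,h)=\frac{h\,x_0+(\tau+h)(x-2hUx)}{\tau+2h}.$$

Note that $E(x,\tau)$ is nonincreasing in $\tau$. The next five lemmas are standard.

**Lemma 2.1** ([5, 17]). *If $T$ is a strict pseudo-contraction, then $Fix(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $Ux_n\to0$, then $x\in Fix(T)$.*

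**Lemma 2.2** ([20]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $a_n\to0$.*

**Lemma 2.3** ([14]). *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.4** ([7]). *If no member of a countable family of binary words is a prefix of another, then their lengths $\nu_j$ satisfy $\sum_j2^{-\nu_j}\le1$.*

**Lemma 2.5** ([4, Chapter 11]). *If an entire function $F$ has exponential type at most $\sigma$ and $|F|\le B$ on a line, then $|F'|\le\sigma B$ on that line.*

**Lemma 2.6.** *Let $T$ be $k$-strict pseudo-contractive with $Fix(T)\neq\emptyset$. Let $x\in H$ and $\tau\ge0$.*

1. *We have $(\tau+\alpha)\|Ux\|^2\le D\|Ux\|-E(x,\tau)$. In particular, $E(x,\tau)\ge0$ implies $\|Ux\|\le D/(\tau+\alpha)$.*
2. *Let $0<t<1$, $\sigma>0$, $y=tx_0+(1-t)x-2t\sigma Ux$ and $d=Uy-Ux$. Then*
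$$E(y,\sigma)=(1-t)E(x,\tau)+\frac{1-t}{t}\langle d,y-x\rangle-\sigma\|d\|^2+\big(\sigma-(1-t)(2\sigma-\tau)\big)\|Ux\|^2. \tag{2.1}$$
3. *If $y=G(x,\tau,h)$ and $d=Uy-Ux$, then*
$$E(y,\tau+h)=\frac{\tau+h}{\tau+2h}E(x,\tau)+\frac{\tau+h}{h}\big(\langle d,y-x\rangle-h\|d\|^2\big). \tag{2.2}$$

*Proof.* 1. Add $\langle Ux,x-q\rangle\ge\alpha\|Ux\|^2$ to the definition of $E$, and use $\langle Ux,x_0-q\rangle\le D\|Ux\|$.

2. Put $v=x-x_0+2\sigma Ux$. Then $y-x=-tv$ and $(1-t)v=y-x_0+2\sigma Ux$. Hence

$$\frac{1-t}{t}\langle d,y-x\rangle=\langle Uy,x_0-y\rangle-2\sigma\langle Uy,Ux\rangle+(1-t)\langle Ux,v\rangle.$$

Now substitute $-2\langle Uy,Ux\rangle=\|d\|^2-\|Uy\|^2-\|Ux\|^2$ and $\langle Ux,v\rangle=(2\sigma-\tau)\|Ux\|^2-E(x,\tau)$.

3. Take $\sigma=\tau+h$ and $t=h/(\tau+2h)$ in (2.1). The last term vanishes. $\square$

## 3. A PARAMETER-FREE ALGORITHM FOR $k$-STRICT PSEUDO-CONTRACTIVE MAPPINGS

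In this section we prove (1.5). Fix $\ell:\mathbb Z\to[0,\infty)$ with $Z=\sum_j2^{-\ell(j)}\le1$, and define

$$\pi_j=\frac1Z\sum_{i\le j}2^{-\ell(i)-(j-i)-1},\qquad p_j=\frac{\pi_j}2+\sum_{i<j}\pi_i.$$

The $\pi_j$ are positive with sum $1$, so $p_j$ increases from $0$ to $1$ as $j$ runs through $\mathbb Z$. For $0<\xi<1$ let $\iota(\xi)=\min\{j:p_j\ge\xi\}$, and put $\iota(0)=-\infty$ and $\iota(1)=+\infty$.

The algorithm keeps a current point $x$. After Phase I it also keeps an upper estimate $\eta$ of $\alpha$ and a real counter $s$.

**Algorithm A.** Evaluate $Ux_0$ and set $x=x_0$. If $Ux_0=0$, keep this point forever. Otherwise run the following phases.

*Phase I (finding the scale).* Start with $[a,b]=[0,1]$ and repeat the following test. Put $\xi=(a+b)/2$ and evaluate $U$ at $y=x_0-2^{\iota(\xi)}Ux_0$.

- If $\rho(x_0,y)\ge2^{\iota(\xi)}$, set $a\leftarrow\xi$ and $x\leftarrow y$.
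- Otherwise set $b\leftarrow\xi$.

Stop as soon as $a>0$ and one of the quotients computed so far is less than $2^{\iota(a)+1}$. Then set $\eta=2^{\iota(a)+1}$ and $s=1/2$.

*Phase II (steps with a margin).* While $s<256$, put $h=s\eta/(s+1)$ and evaluate $U$ at $y=G(x,s\eta,h)$.

- If $\rho(x,y)\ge h$, set $x\leftarrow y$ and $s\leftarrow s+s/(s+1)$.
- Otherwise set $\eta\leftarrow h$ and $s\leftarrow s+1$.

*Phase III (steps without a margin).* Repeat the following step indefinitely. Evaluate $U$ at

$$y=G(x,s\eta,\eta)=\frac1{s+2}x_0+\frac{s+1}{s+2}(x-2\eta Ux).$$

- **(a)** If $\rho(x,y)\ge\eta$ or $\|Uy-Ux\|\le\frac12\|Uy\|$, put $e=1$ and $\eta'=\min\{\eta,\rho(x,y)\}$. Set $x\leftarrow y$.
- **(b)** Otherwise evaluate $U$ also at $m=(x+y)/2$. Put $e=2$ and $\eta'=\min\{\eta,\rho(x,m),\rho(m,y)\}$. Set $x\leftarrow m$ if $\eta'\ge\frac9{10}\eta$, and leave $x$ unchanged if not.

In both cases, finish with $s\leftarrow s+e+\log_2(\eta/\eta')$ and $\eta\leftarrow\eta'$.

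We write $u_n$ for the current point after $n$ evaluations. It is one of the $n$ points already evaluated.

**Theorem 3.1.** *Let $k<1$ and let $T:H\to H$ be $k$-strict pseudo-contractive with $Fix(T)\ne\emptyset$. Then the sequence generated by Algorithm A has the following properties.*

1. *For every $n>\ell(j_k)+13$,*
$$\|u_n-Tu_n\|\le\frac{2D}{(1-k)\,(n-\ell(j_k)-13)}. \tag{3.1}$$
2. *The sequence $\{u_n\}$ converges in norm to $P_{Fix(T)}x_0$.*

*Proof.* We may assume $Ux_0\ne0$. Write $\ell_*=\ell(j_k)$. We shall repeatedly use

$$\log_2Q\le\tfrac32(Q-1)\qquad(Q\ge1). \tag{3.2}$$

**Step 1: Phase I.** Since $G(x_0,0,h)=x_0-hUx_0$, identity (2.2) shows that

$$E(x,2^{\iota(a)})\ge0\quad\text{whenever }a>0. \tag{3.3}$$

Put $J=\max\{\iota(a),j_k\}$, which never decreases. We claim that after $n$ evaluations, counting the one at $x_0$,

$$n<\ell_*+J-j_k+4. \tag{3.4}$$

This is clear for $n=1$. For $n\ge2$, consider the moment just before the $n$th evaluation, when $b-a=2^{2-n}$.

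If $b<1$, some computed quotient is less than $2^{\iota(b)}$. Hence $\alpha<2^{\iota(b)}$ and $j_k<\iota(b)$. If also $a>0$, then $\iota(b)\ge\iota(a)+2$, because the phase has not stopped. In all cases, therefore, the set

$$\{j:\iota(a)\le j<\iota(b)\}=\{j:a\le p_j<b\}$$

contains $J$ and one of its neighbours. Consequently

$$2^{2-n}>\pi_J/2\ge2^{-\ell_*-(J-j_k)-2},$$

which proves (3.4).

Suppose that $n>\ell_*+13$ during Phase I. Then (3.4) gives $J>j_k$, so $J=\iota(a)$ and

$$2^J/\alpha>2^{J-j_k-1}\ge J-j_k>n-\ell_*-4.$$

Thus (3.1) follows from (3.3) and Lemma 2.6(1).

Phase I terminates. Otherwise $\iota(a)\to\infty$ by (3.4), and eventually $\|Ux\|\le D2^{-\iota(a)}<\frac12\|Ux_0\|$. But then

$$\rho(x_0,x)\le\frac{2^{\iota(a)}\|Ux_0\|}{\|Ux-Ux_0\|}<2^{\iota(a)+1},$$

and the stopping rule applies. At termination $\alpha<2^{\iota(a)+1}$, so $J=\iota(a)$.

**Step 2: an invariant.** We show that after Phase I, and after each later step,

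$$\eta\ge\alpha\qquad\text{and}\qquad E(x,s\eta)\ge0. \tag{3.5}$$

Both hold after Phase I by Step 1. The first persists because all quotients are at least $\alpha$.

In Phase II, an accepted step gives $E(y,s\eta+h)\ge0$ by (2.2), and $s\eta+h=(s+\frac s{s+1})\eta$. A rejected step changes neither $x$ nor the product $s\eta$.

Now consider a step of Phase III. Let $x,s,\eta$ denote the values at its beginning, so that $s\ge256$. Put $d=Uy-Ux$ and $Q=\eta/\eta'\ge1$.

*Case (a).* Either $\eta'=\eta$ or $\|d\|\le\frac12\|Uy\|$. In both situations (2.2) gives

$$E(y,(s+1)\eta)\ge-(s+1)(\eta-\eta')\|d\|^2\ge-\tfrac14(s+1)(\eta-\eta')\|Uy\|^2.$$

Hence $E(y,\tau')\ge0$ for

$$\tau'=(s+1)\big(1+\tfrac34(Q-1)\big)\eta'\ge(s+1+\log_2Q)\,\eta',$$

where we used (3.2). This proves (3.5) for the new values.

*Case (b) with $Q>10/9$.* The point $x$ is unchanged. Since

$$sQ-s\ge18(Q-1)+\tfrac32(Q-1)\ge2+\log_2Q,$$

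the new product $(s+2+\log_2Q)\eta'$ is at most $s\eta$. So (3.5) persists.

*Case (b) with $Q\le10/9$.* Here $\langle d,y-x\rangle<\eta\|d\|^2$ and $\|Uy\|<2\|d\|$. Put $d_1=Um-Ux$ and $d_2=Uy-Um$. By the definition of $\eta'$,

$$\tfrac9{10}\eta\big(\|d_1\|^2+\|d_2\|^2\big)\le\tfrac12\langle d_1+d_2,y-x\rangle<\tfrac12\eta\|d\|^2.$$

The parallelogram law gives $\|d_1-d_2\|\le\frac13\|d\|$. Therefore $\|d_1\|\ge\frac13\|d\|$ and $\|d_2\|\le\frac23\|d\|$, and so

$$\|Um\|\le\|Uy\|+\|d_2\|\le\tfrac83\|d\|\le8\|d_1\|. \tag{3.6}$$

Apply (2.1) to the point $m$, with $\tau=s\eta$, $\sigma=(s+1)\eta$ and $t=1/(2s+4)$. Using $\frac12\|Ux\|^2\le\|Um\|^2+\|d_1\|^2$ and then (3.6), we obtain

$$\begin{aligned}E(m,(s+1)\eta)&\ge\big(\tfrac9{10}(2s+3)-(s+1)\big)\eta\|d_1\|^2-\tfrac12\eta\|Ux\|^2\\ &\ge\tfrac45s\eta\|d_1\|^2-\eta\|Um\|^2\\ &\ge\big(\tfrac s{80}-1\big)\eta\|Um\|^2.\end{aligned}$$

Thus $E(m,(s+\frac s{80})\eta)\ge0$. Since $s/80>3>2+\log_2Q$ and $\eta'\le\eta$, (3.5) holds again.

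**Step 3: counting evaluations.** Let $\bar s=s$ during Phase II, and keep $\bar s$ at its final Phase II value afterwards. Then $\bar s<257$. Define

$$W=s+\log_2(\bar s\eta/\alpha).$$

At the end of Phase I we have $W>J-j_k-\frac12$. So (3.4) gives

$$n<\ell_*+\tfrac92+W. \tag{3.7}$$

Each later step increases $W$ by at least the number of evaluations that it uses:

- An accepted step of Phase II adds $1-v+\log_2(1+v)\ge1$, where $v=1/(s+1)\in(0,1)$.
- A rejected step of Phase II adds exactly $1$.
- A step of Phase III adds exactly $e$.

Hence (3.7) holds after every completed step.

Next, $W\le s\eta/\alpha+\log_2257$. For $s\ge\frac32$, this follows from (3.2) with $Q=\eta/\alpha$. For $s<\frac32$, it follows from $W\le\frac32+\log_2(s\eta/\alpha)\le\frac32+s\eta/\alpha$.

At any moment, at most one evaluation has been made since the last completed step. Therefore

$$1+\frac{s\eta}\alpha>n-\ell_*-\tfrac92-\log_2257>n-\ell_*-13.$$

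By (3.5) and Lemma 2.6(1), $\|Ux\|\le D/(s\eta+\alpha)$. This proves part 1.

**Step 4: strong convergence.** Phase II is finite, since each of its steps increases $s$ by at least $\frac13$. In Phase III, $\eta$ is nonincreasing and at least $\alpha$. Hence the terms $\log_2(\eta/\eta')$ have a finite sum, and $\eta'<\frac9{10}\eta$ occurs only finitely often.

After discarding finitely many steps, the successive current points $v_i$ and counters $s_i$ therefore satisfy

$$v_{i+1}=t_ix_0+(1-t_i)(v_i-\lambda_iUv_i),$$

where $t_i\in\{\frac1{s_i+2},\frac1{2s_i+4}\}$, $0<\lambda_i\le2\eta_i$ and $i\le s_i\le2i+O(1)$. In particular, $\sum t_i=\infty$.

By (3.5) and Lemma 2.6(1), $\lambda_i^2\|Uv_i\|^2\le c_i:=4D^2/s_i^2$, and $\sum c_i<\infty$. Since $\langle Uv_i,v_i-q\rangle\ge0$,

$$\|v_i-\lambda_iUv_i-q\|^2\le\|v_i-q\|^2+c_i.$$

Convexity now gives $\|v_{i+1}-q\|^2\le t_iD^2+(1-t_i)\|v_i-q\|^2+c_i$, so $\{v_i\}$ is bounded. By part 1 and Lemma 2.1, its weak cluster points are fixed points. As $q=P_{Fix(T)}x_0$, it follows that $\limsup\langle x_0-q,v_i-q\rangle\le0$. Finally,

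$$\|v_{i+1}-q\|^2\le(1-t_i)\|v_i-q\|^2+2t_i\langle x_0-q,v_{i+1}-q\rangle+c_i,$$

and Lemma 2.2 yields $v_i\to q$. $\square$

Taking $n=\lceil R+\ell(j_k)+13\rceil$ in (3.1) gives the following bound. The case $D=0$ is trivial.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, Algorithm A satisfies $N(T,\varepsilon)\le R+\ell(j_k)+14$ for every $\varepsilon>0$.*

## 4. A MATCHING LOWER BOUND FOR $k$-STRICT PSEUDO-CONTRACTIVE MAPPINGS

In this section we show that the extra term cannot be avoided, however large $R$ is. The algorithm may even be told $\varepsilon$ and an upper bound $R_0$ for $R$.

**Theorem 4.1.** *Let $H$ be infinite-dimensional. Fix $x_0\in H$, $\varepsilon>0$, an integer $R_0\ge394$ and a deterministic algorithm. For $j\in\mathbb Z$, let $N_j$ be the supremum of $N(T,\varepsilon)$ over all $k$-strict pseudo-contractive $T:H\to H$ with $k=1-2^{j+1}$, $Fix(T)\ne\emptyset$ and $R\le R_0$. Then*

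$$\sum_{j\in\mathbb Z}2^{-(N_j-R_0+393)}\le1. \tag{4.1}$$

*Proof.* Put $M=R_0-393$ and $\gamma=\varepsilon\sqrt{M+1}/2$. Fix a unit vector $e_0$ and write $t(z)=\langle z-x_0,e_0\rangle/(2\gamma)$.

**Step 1: a search problem.** For each $j$, run the algorithm with the artificial answers

$$Uz=\begin{cases}-4\gamma e_0,&t(z)\le24\cdot2^j,\\ \phantom{-}4\gamma e_0,&t(z)>24\cdot2^j.\end{cases} \tag{4.2}$$

Let $\nu_j\in\mathbb N\cup\{\infty\}$ be the first time by which the numbers $t(z_n)$ have visited both intervals

$$I_j^-=(16\cdot2^j,\,24\cdot2^j],\qquad I_j^+=(24\cdot2^j,\,32\cdot2^j].$$

If $\nu_j<\infty$, the signs of the first $\nu_j$ answers form a binary word. Suppose that the run for $j'$ begins with the same word. Then its first $\nu_j$ queries are also the same. The query in $I_j^-$ gives $24\cdot2^{j'}>16\cdot2^j$, and the query in $I_j^+$ gives $24\cdot2^{j'}<32\cdot2^j$. Hence $j'=j$.

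By Lemma 2.4, $\sum_j2^{-\nu_j}\le1$. It therefore suffices to prove that $N_j\ge\nu+M$ for every positive integer $\nu\le\nu_j$.

Fix such $j$ and $\nu$, and put $\alpha=2^j$. The first $\nu-1$ queries miss one of the two intervals. Put $c=20$ if they miss $I_j^-$, and $c=28$ otherwise.

**Step 2: a hidden shift.** For $r\in\mathbb R$ define

$$\chi(r)=\max\{-4,\min\{4,r-c\}\},\qquad\beta(r)=\min\{2,\,4-|\chi(r)|\}.$$

The curve $r\mapsto(r-\chi(r),\beta(r))$ is $1$-Lipschitz. Indeed, both coordinates are $1$-Lipschitz, the first is constant on $[c-4,c+4]$, and the second vanishes outside this interval.

On the hyperplane $\Pi=\{\xi=(\xi_0,\dots,\xi_M)\in\mathbb R^{M+1}:\xi_M=0\}$, the mapping

$$S\xi=\big(\xi_0-\chi(\xi_0),\ \beta(\xi_0),\ \xi_1,\dots,\xi_{M-1}\big)$$

is therefore nonexpansive. For $\xi^*=(c,1,\dots,1)$ and $\xi\in\Pi$,

$$\|\xi-\xi^*\|^2-\|S\xi-\xi^*\|^2=(\xi_0-c)^2-(\xi_0-c-\chi(\xi_0))^2+1-(\beta(\xi_0)-1)^2\ge0.$$

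So we may put $S\xi^*=\xi^*$ and extend $S$, by Lemma 2.3, to a nonexpansive mapping of $\mathbb R^{M+1}$.

We claim that

$$\|\xi-S\xi\|\ge2/\sqrt M\qquad(\xi\in\Pi). \tag{4.3}$$

If $|\xi_0-c|\ge2$, coordinate $0$ of $\xi-S\xi$ has modulus at least $2$. Otherwise $\beta(\xi_0)=2$, so coordinates $1,\dots,M$ of $S\xi-\xi$ have sum $2$, and the Cauchy–Schwarz inequality applies.

Given an orthonormal family $e_0,\dots,e_M$, let $V\xi=\sum_i\xi_ie_i$ and define

$$Uz=\gamma\,V(I-S)\Big(\frac{V^*(z-x_0)}{2\alpha\gamma}\Big),\qquad T=I-U. \tag{4.4}$$

Since $I-S$ is $\frac12$-inverse strongly monotone, $U$ satisfies (1.1). Thus $T$ is $k$-strict pseudo-contractive with $k=1-2^{j+1}$. It fixes $x_0+2\alpha\gamma V\xi^*$, so

$$R=\frac D{\alpha\varepsilon}\le\sqrt{(M+1)(M+784)}\le M+393=R_0.$$

**Step 3: choosing the directions.** Answer the first $\nu-1$ queries by (4.2). For $i=1,\dots,M$, once the query $z_{\nu-1+i}$ has been made, choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to all $z_n-x_0$ with $n\le\nu-1+i$. Then answer this query by (4.4).

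This answer does not depend on the vectors chosen later. Indeed, coordinates $i,\dots,M$ of $V^*(z_{\nu-1+i}-x_0)$ will be zero, so the answer involves only $e_0,\dots,e_i$.

The first $\nu-1$ answers also agree with (4.4). For those queries, coordinates $1,\dots,M$ vanish, and the choice of $c$ gives $\beta=0$ and $\chi=\pm4$ with the sign prescribed by (4.2).

We have thus described the run of the algorithm on the single mapping (4.4). Its first $\nu-1+M$ queries satisfy $\langle z_n-x_0,e_M\rangle=0$. By (4.3), each has residual at least $2\gamma/\sqrt M>\varepsilon$. Hence $N_j\ge\nu+M$. $\square$

**Corollary 4.2.** *Let $H$ be infinite-dimensional and let $\ell:\mathbb Z\to[0,\infty)$. The following are equivalent.*

1. *There are a deterministic algorithm, given neither $k$ nor $D$, and a constant $C$ such that $N(T,\varepsilon)\le R+\ell(j_k)+C$ for all $k<1$, all $k$-strict pseudo-contractive $T:H\to H$ with a fixed point, and all $\varepsilon>0$.*
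2. $\sum_j2^{-\ell(j)}<\infty$.

*Proof.* If (2) holds, add a constant to $\ell$ so that the sum is at most $1$, and apply Corollary 3.2. If (1) holds, then $N_j\le R_0+\ell(j)+C$, and (4.1) gives (2). $\square$

For instance, $\ell(j)=\log_2(|j|+2)+2\log_2\log_2(|j|+2)$ is attainable. On the other hand, no function with $\ell(j)\le\log_2|j|+O(1)$ as $j\to-\infty$ is attainable. In this sense, the price of an unknown $k$ is $(1+o(1))\log_2\log_2\frac1{1-k}$ evaluations as $k\to1$.

## 5. ALGORITHMS WITH PRESCRIBED PARAMETERS

Algorithm A chooses its coefficients from the values that it observes. We now show that some dependence on these values is needed even to obtain the order $1/n$.

A *prescribed scheme* has evaluation points and outputs

$$x_n=x_0-\sum_{i<n}a_{n,i}Ux_i,\qquad u_n=x_0-\sum_{i<n}b_{n,i}Ux_i,$$

where the real coefficients are independent of $T$ and $x_0$. This includes Mann's and Halpern's algorithms, and also (1.2) with $x_1=x_0$, whenever their parameter sequences are fixed in advance. It does not include selecting an output by comparing residuals. Analogous schemes for convex minimization were studied by Arjevani and Shamir [1], also through their residual polynomials.

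**Theorem 5.1.** *Let $H$ be infinite-dimensional and let $r_n>0$ for $n\ge1$. The following are equivalent.*

1. *Some prescribed scheme satisfies $\|u_n-Tu_n\|=O(r_n)$ for every $x_0$ and every strict pseudo-contraction $T:H\to H$ with a fixed point. The implied constant may depend on $T$ and $x_0$.*
2. $nr_n\to\infty$.

*Proof.* Assume (2). The numbers $h_n=\sup_{i\ge\max\{n,1\}}1/(ir_i)$ are nonincreasing and tend to $0$. Define

$$\tau_0=0,\qquad\tau_{n+1}=\tau_n+h_n,\qquad u_{n+1}=x_{n+1}=G(x_n,\tau_n,h_n).$$

This is a prescribed scheme. Put $\delta_n=\max\{0,-E(x_n,\tau_n)\}$. For large $n$ we have $h_n\le\alpha$, and (2.2) gives

$$\delta_{n+1}\le\frac{\tau_{n+1}}{\tau_{n+1}+h_n}\delta_n\le\frac{\tau_{n+1}}{\tau_{n+2}}\delta_n.$$

Hence $\tau_n\delta_n\le\tau_{n+1}\delta_n\le C$ for some constant $C$. By Lemma 2.6(1),

$$(\tau_n\|Ux_n\|)^2\le D\tau_n\|Ux_n\|+C.$$

So $\|Ux_n\|=O(1/\tau_n)$. Since $\tau_n\ge nh_n\ge1/r_n$, this proves (1).

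Conversely, assume (1). For linear $U$ we have $u_n=P_n(U)x_0$, where $P_n$ is a real polynomial, independent of $U$, with $\deg P_n\le n$ and $P_n(0)=1$.

For $L\ge2$, let $\Delta_L=\{z\in\mathbb C:|z-L/2|\le L/2\}$. Regard $L^2(\Delta_L;\mathbb C)$, with area measure, as a closed real subspace of $H$. Let $U$ be multiplication by $z$ on this subspace and zero on its orthogonal complement. Since $\operatorname{Re}z\ge|z|^2/L$ on $\Delta_L$, the mapping $T=I-U$ is $(1-2/L)$-strict pseudo-contractive, and it fixes $0$. The uniform boundedness principle gives a constant $C_L$ with

$$\max_{z\in\Delta_L}|zP_n(z)|=\|UP_n(U)\|\le C_Lr_n\qquad(n\ge1).$$

Suppose that (2) fails. Then $nr_n\le B$ for some $B$ and infinitely many $n$. For these $n$, the polynomial $F_n(w)=wP_n(w/n)$ has degree at most $n+1$, satisfies $F_n'(0)=1$, and is bounded by $BC_L$ on $n\Delta_L$. The maximum principle outside this disc gives

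$$|F_n(w)|\le BC_L\max\Big\{1,\Big|1-\frac{2w}{nL}\Big|\Big\}^{n+1}\le BC_Le^{4|w|/L}\qquad(w\in\mathbb C).$$

By Montel's theorem, a subsequence converges locally uniformly to an entire function $F$ with $F'(0)=1$. Its exponential type is at most $4/L$ for every $L\ge2$.

The discs $n\Delta_2$ exhaust the open right half-plane. Hence $|F|\le BC_2$ there and, by continuity, on the imaginary axis. Lemma 2.5 now gives $1\le4BC_2/L$ for every $L\ge2$, which is impossible. $\square$

**Corollary 5.2.** *Let $H$ be infinite-dimensional, and let the parameters of (1.2) be fixed in advance. Then there are $k\in[0,1)$, a linear $k$-strict pseudo-contractive mapping $T$ and a starting point $x_0=x_1$ such that $\sup_nn\|x_n-Tx_n\|=\infty$.*

*Proof.* The second half of the preceding proof uses only linear mappings with $k\in[0,1)$. Apply it with $r_n=1/n$. $\square$

## 6. CONCLUSIONS

For strict pseudo-contractions of a Hilbert space that have a fixed point, knowledge of $k$ is needed neither for strong convergence to the nearest fixed point nor for the optimal leading constant in the residual. In infinite dimensions, the number of additional evaluations required by deterministic algorithms is characterized, up to an additive constant, by the condition $\sum_j2^{-\ell(j)}<\infty$. In the same setting, prescribed schemes lose an unbounded factor, although this factor can grow arbitrarily slowly.

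The constants $14$ and $393$ have not been optimized. Our lower bounds do not cover randomized algorithms or spaces of fixed finite dimension.

## REFERENCES

[1] Arjevani, Y.; Shamir, O. On the iteration complexity of oblivious first-order optimization algorithms. *Proceedings of the 33rd International Conference on Machine Learning*, 2016.

[2] Baiya, S.; Ungchittrakool, K. Modified inertial Mann's algorithm and inertial hybrid algorithm for $k$-strict pseudo-contractive mappings. *Carpathian J. Math.* **39** (2023), no. 1.

[3] Bentley, J. L.; Yao, A. C.-C. An almost optimal algorithm for unbounded searching. *Inform. Process. Lett.* **5** (1976), 82–87.

[4] Boas, R. P. *Entire functions*. Academic Press, New York, 1954.

[5] Browder, F. E.; Petryshyn, W. V. Construction of fixed points of nonlinear mappings in Hilbert space. *J. Math. Anal. Appl.* **20** (1967), 197–228.

[6] Carmon, Y.; Hinder, O. Making SGD parameter-free. *Proceedings of the 35th Conference on Learning Theory*, 2022.

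[7] Cover, T. M.; Thomas, J. A. *Elements of information theory*. Second edition. Wiley, Hoboken, 2006.

[8] Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[9] Dong, Q. L.; Yuan, H. B.; Cho, Y. J.; Rassias, Th. M. Modified inertial Mann algorithm and inertial CQ-algorithm for nonexpansive mappings. *Optim. Lett.* **12** (2018), 87–102.

[10] Gilbert, E. N.; Moore, E. F. Variable-length binary encodings. *Bell System Tech. J.* **38** (1959), 933–967.

[11] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[12] He, S.; Xu, H. K.; Dong, Q. L.; Mei, N. Convergence analysis of the Halpern iteration with adaptive anchoring parameters. arXiv:2505.10807.

[13] Kim, D. Accelerated proximal point method for maximally monotone operators. *Math. Program.* **190** (2021), 57–87.

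[14] Kirszbraun, M. D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **22** (1934), 77–108.

[15] Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **15** (2021), 405–418.

[16] Malitsky, Y.; Mishchenko, K. Adaptive gradient descent without descent. *Proceedings of the 37th International Conference on Machine Learning*, 2020.

[17] Marino, G.; Xu, H. K. Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces. *J. Math. Anal. Appl.* **329** (2007), 336–346.

[18] Park, J.; Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[19] Tran-Dinh, Q.; Anh, P. N.; Tien, H. M. Provable parameter-free fixed-point algorithms with linear convergence rates. arXiv:2608.09022.

[20] Xu, H. K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.
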